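# Square-root regret for contextual bandits with approximation oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We give algorithms for stochastic contextual bandits that reach the policy class only through an $\alpha$-approximation algorithm for the offline problem. Their expected $\alpha$-regret is $O(\sqrt{KT\ln N})$, where $K$ is the number of actions and $N$ is the number of policies that the offline algorithm can return. Earlier oracle-based methods attain this rate when the offline problem is solved exactly or to a vanishing additive error. Under a multiplicative guarantee, the best rate known to us was the $T^{2/3}$ of uniform exploration. Our bound holds for losses and for gains, needs no realizability assumption, has a constant independent of $\alpha$, and extends to semi-bandit feedback. We also show that it cannot be improved in general by more than a factor $\sqrt{\ln K}$, and that the $\alpha$-regret can be linear when the data are not i.i.d.

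## 1 Introduction

Contextual bandits are a standard model of learning from partial feedback, with uses such as news recommendation [17] and mobile health [23].

In each round $t$, a context $x_t$ and a loss vector $y_t\in[0,1]^K$ are drawn independently from an unknown distribution. The learner sees $x_t$, picks an action $a_t$, and observes only $y_t(a_t)$. It competes with a class $\Pi$ of policies, which map contexts to actions. The Exp4 algorithm [4] has regret $O(\sqrt{KT\ln|\Pi|})$, but it keeps a weight for every policy.

For large classes, one instead calls an oracle that finds the best policy on a weighted data set. With this oracle, [16] obtained regret of order $T^{2/3}$. The rate was improved to $\sqrt T$ in [9], and [2] reduced the total number of calls to $\tilde O(\sqrt{KT/\ln|\Pi|})$. Semi-bandit feedback was treated in [15]. More recently, [5] obtained a $\sqrt T$ rate for adversarial losses with i.i.d. contexts. All of these works assume an exact oracle, although small additive errors can be tolerated [6].

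Exact optimization is NP-hard for most interesting classes, and what is available is often an $\alpha$-approximation algorithm. Following [13], the goal is then to control the $\alpha$-regret

$$
\mathbb E\sum_{t=1}^T y_t(a_t)-\alpha\,\mathbb E\sum_{t=1}^T y_t(\pi^*(x_t)),\qquad \pi^*\in\Pi .
$$

For online linear optimization, [13, 10, 11] obtained $\alpha$-regret of order $\sqrt T$ with full information and $T^{2/3}$ with bandit feedback, and [11] asked whether bandit feedback also permits $\sqrt T$. For stochastic semi-bandits, this rate follows from a confidence bound for each coordinate [7, 3, 12] or from a correct linear model [19]. These results either assume realizability or depend polynomially on the dimension. For a policy class, that dimension is the number of context–action pairs, which may be infinite. The method of [8] covers large classes with full information, but only for special kinds of approximation algorithms.

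We show that an arbitrary approximation oracle suffices for $\sqrt T$ $\alpha$-regret in stochastic contextual bandits. A multiplicative guarantee is not preserved by the map $y\mapsto1-y$, so there are two cases.

**Loss Case:** For every $\alpha\ge1$, our first algorithm has $\alpha$-regret $O(\sqrt{KT\ln N})$ and makes $O(1+\sqrt{KT/\ln N})$ oracle calls. It does not know $\alpha$, and it plays only policies that the oracle has returned. The main difficulty is that an exploration bonus is a negative loss, which the oracle does not accept.

**Gain Case:** For every $\alpha\in(0,1]$, a modification of the algorithm has the same guarantees when the oracle approximately maximizes nonnegative gains.

Both results are proved for semi-bandit feedback with up to $s$ items per round, where the bound is $O(\sqrt{sKT\ln N})$. We complement them with two lower bounds and apply them to two classes whose offline problems are NP-hard.

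## 2 Problem Formulation

There are $K$ items, and $1\le s\le K$. A policy $\pi$ maps each context $x$ to a set $\pi(x)\subseteq[K]$ of at most $s$ items. The pairs $(x_t,y_t)$, with $y_t\in[0,1]^K$, are i.i.d. In round $t$ the learner sees $x_t$, plays a set $I_t$, and observes $y_t(a)$ for $a\in I_t$. Ordinary contextual bandits are the case of singletons. The value of a policy is

$$v(\pi)=\mathbb E\sum_{a\in\pi(x)}y(a).$$

A *query* is a finite list of triples $(x_i,a_i,w_i)$ with $w_i\ge0$. It defines the objective

$$c(\pi)=\sum_i w_i\mathbf 1\{a_i\in\pi(x_i)\}.$$

The oracle answers with a policy $\hat\pi$ from a fixed class $\mathcal H$, where $|\mathcal H|\le N$ and $N\ge2$. For every $\pi^*\in\Pi$, it guarantees

$$
\mathbb E\,c(\hat\pi)\le\alpha\,c(\pi^*)\quad(\text{losses},\ \alpha\ge1),\qquad
\mathbb E\,c(\hat\pi)\ge\alpha\,c(\pi^*)\quad(\text{gains},\ 0<\alpha\le1).
\tag{1}
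$$

The expectation is over the oracle's own randomness, given the past. The oracle may choose among valid answers adversarially, using the whole history, but it does not see future data. The class $\mathcal H$ may be larger than $\Pi$. The learner knows only $K$, $s$ and $N$, and it can evaluate the policies it receives.

Fix any $\pi^*\in\Pi$. In the loss case, define

$$
\mathrm{Regret}^\alpha_T=\mathbb E\sum_{t=1}^T\sum_{a\in I_t}y_t(a)-\alpha Tv(\pi^*).
$$

In the gain case, $\mathrm{Regret}^\alpha_T$ is the negative of this expression.

For singleton actions, uniform exploration followed by one oracle call uses only nonnegative weights. Its usual analysis therefore gives $\alpha$-regret $O(T^{2/3}(K\ln N)^{1/3})$.

The faster methods of [9, 2] meet two obstacles. First, they use the oracle to certify that every competitive policy is well explored. An approximate answer gives no such certificate, and the oracle can later return a poorly explored policy that looks good by chance. Second, their queries contain an exploration bonus. In the loss case a constant must be added to keep the weights nonnegative, and the oracle may then lose $\alpha-1$ times that constant.

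## 3 Algorithm

Both algorithms run in epochs $m=1,2,\dots$ and stop after round $T$. The parameters of epoch $m$ are

$$
J_m=2^m\lceil K/s\rceil,\qquad b_m=2^m\lceil\ln N\rceil,\qquad n_m=J_mb_m,\qquad \mu_m=1/J_m .
$$

We drop the index $m$ within an epoch.

The epoch starts with a distribution $q_m$ over policies. Let $q_m(x,a)$ be the probability that $a\in h(x)$ when $h\sim q_m$, and put

$$p(x,a)=q_m(x,a)+\mu .$$

During the epoch the oracle returns policies $\pi_1,\dots,\pi_J$. For $j=1,\dots,J+1$, the set of *covered* pairs is

$$
C_j=\Big\{(x,a):\ \tfrac1J\,\#\{k<j: a\in\pi_k(x)\}\ \ge\ 5\,p(x,a)\Big\}.
\tag{2}
$$

These sets increase with $j$, and $C_1=\emptyset$. Every pair in $C_{j+1}\setminus C_j$ satisfies $a\in\pi_j(x)$, so playing $\pi_j$ reveals its outcome.

### 3.1 Loss Case

**Algorithm 1: Contextual bandits with an approximation oracle**

1. **Input:** $K$, $s$, $N$ and the oracle.
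2. **Initialization:** $q_1$ is the point mass on the oracle's answer to the empty query.
3. **For** $m=1,2,\dots$:
   - **(a) Logging.** Start with an empty list $S$. In each of $n$ rounds, draw $h_t\sim q_m$ and play $h_t(x_t)$. For each $a\in h_t(x_t)$, append to $S$ the triple
   $$\Big(x_t,\ a,\ \frac{y_t(a)}{n\,p(x_t,a)}\Big).$$
   - **(b) Oracle calls.** For $j=1,\dots,J$, let $\pi_j$ be the oracle's answer to the current list $S$, and play $\pi_j$ for a block of $b$ rounds. In each of these rounds, for each $a$ with $(x_t,a)\in C_{j+1}\setminus C_j$, append to $S$ the triple
   $$\Big(x_t,\ a,\ \frac{17}{16}\cdot\frac{y_t(a)}{n\,p(x_t,a)}\Big).$$
   - **(c) Update.** Set $q_{m+1}=\frac14q_m+\frac34\,\mathrm{Uniform}(\pi_1,\dots,\pi_J)$.

Proofs of this and the later statements are in the supplemental materials.

**Theorem 1.** *In the loss case, for every $\alpha\ge1$, every $\pi^*\in\Pi$ and every $T$, Algorithm 1 satisfies*

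$$\mathrm{Regret}^\alpha_T\le O\big(\sqrt{sKT\ln N}\big)$$

*with an absolute constant. It makes at most $1+3\sqrt{KT/(s\ln N)}$ oracle calls.*

The logged data underestimate the loss of a pair by the fraction $\mu/p$, which draws the oracle toward rarely played pairs. Once a pair is covered, fresh data turn this underestimate into an overestimate by the fraction $\mu/(16p)$. The overestimate absorbs the sampling error of whichever policy the oracle returns next.

The overestimate also hurts $\pi^*$, and we never certify that $\pi^*$ is well explored. Instead, each pair used by $\pi^*$ helps in one of two ways. If it stays uncovered, its loss is underestimated, which tightens the guarantee (1). If it becomes covered, its denominator $p$ grows at least fourfold in the next epoch. A single recursion across epochs combines the two effects.

The proof uses (1) only for $\pi^*$ and only on the queries actually made. Thus the bound adapts to the ratio that the oracle achieves on those queries. Apart from oracle calls and policy evaluations, the running time is polynomial in $K$ and $T$.

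### 3.2 Gain Case

For gains, the logged data are already pessimistic and a bonus has nonnegative weight. We replace step (b) by the following step, which plays no rounds.

**(b′)** For $j=1,\dots,J$, let $\pi_j$ be the oracle's answer to the list consisting of $S$ and the triples

$$
\Big(x_t,\ a,\ \frac{34\,\mu}{n\,p(x_t,a)}\Big)
$$

for all logging rounds $t$ of the epoch and all $a\in[K]$ with $(x_t,a)\notin C_j$.

**Theorem 2.** *In the gain case, for every $\alpha\in(0,1]$, every $\pi^*\in\Pi$ and every $T$, Algorithm 1 with step (b′) satisfies*

$$\mathrm{Regret}^\alpha_T\le O\big(\sqrt{sKT\ln N}\big)$$

*with an absolute constant. It makes at most $1+3\sqrt{KT/(s\ln N)}$ oracle calls.*

## 4 Relation with Previous Results

For $\alpha=s=1$, our theorems recover the regret and the oracle complexity of [2] without factors of $\ln T$. Our bounds hold in expectation, while theirs hold with high probability. For general $s$, we match the rate that [15] obtains with an exact oracle when the items can be explored uniformly. We need no such exploration.

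Several ingredients have earlier sources:

- The denominator $q+\mu$ is implicit exploration [14, 18].
- A variance penalty is passed to an oracle as a nonnegative cost in [24].
- Counting the earlier policies that select an action appears in [25] and in the Online Cover heuristic of [2].
- The union bound over sparse mixtures in the gain case follows [9].
- The indicator of $C_j$ is the maximizing multiplier for the clipped constraint $[Q/p-5]_+$, where $Q$ is the partial mixture in (2). Clipped constraints with exactly maximized multipliers are used in [26], and clipped probability ratios in [21].

To our knowledge, the correction by fresh data on newly covered pairs and the recursion for the variance of $\pi^*$ are new.

The next result shows that our bound is tight up to $\sqrt{\ln K}$, both for exact oracles and for some fixed ratios $\alpha\ne1$. In both lower bounds the actions are singletons, and the learner may play any action.

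**Proposition 1.** *Let $M\ge1$, $K_0\ge2$, $d\ge1$ and $T\ge dK_0$ be integers. Put $\alpha=1/M$, $K=MK_0$ and $N=(M+1)K_0^d$. For every learner there is a gain instance with $\mathcal H=\Pi$ on which*

$$\mathrm{Regret}^\alpha_T\ge \frac{c_0}{M}\sqrt{dK_0T}-1,$$

*where $c_0>0$ is an absolute constant. For fixed $M$, the leading term is $\Omega(\sqrt{KT\ln N/\ln K})$.*

It is natural to ask whether the i.i.d. assumption is needed. With an exact oracle and full information, regret $O(\sqrt{T\ln N})$ is achievable for arbitrary binary outcomes when the contexts are known in advance [20]. This fails for the oracles allowed by (1), even when $\alpha$ is close to 1.

**Proposition 2.** *Let $\alpha\in(1/2,1)$, $K=2$ and $x_t=t$. For $T\ge2$ and $R\ge1$, there is an $N$ with*

$$\ln N=O\big(\ln(RT)\ln T/(1-\alpha)^3\big)$$

*for which the following holds. For every learner that makes at most $R$ oracle calls, even with full information, there are a gain sequence, a class $\mathcal H=\Pi$ of size at most $N$, and an oracle satisfying (1), such that*

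$$\alpha\max_{\pi\in\Pi}\sum_ty_t(\pi(t))-\mathbb E\sum_ty_t(a_t)\ \ge\ (\alpha-\tfrac12)T-1 .$$

The oracle in this construction uses the index of the current round. Theorems 1 and 2 tolerate such oracles.

## 5 Examples

### 5.1 Trigger Rules

A context is a set $x\subseteq[d]$ of at most $r$ active features, and the two actions are *act* and *pass*. The policy $\pi_F$, for $F\subseteq[d]$, acts exactly when $x\cap F\ne\emptyset$. For $r\ge2$, minimizing the loss over this class includes vertex cover.

A standard rounding argument gives an oracle. Over $z\in[0,1]^d$, minimize

$$
\sum_{i:\,a_i=\text{act}}w_i\max_{k\in x_i}z_k+\sum_{i:\,a_i=\text{pass}}w_i\Big[1-\sum_{k\in x_i}z_k\Big]_+ ,
$$

where an empty maximum is zero. This is a linear program, and its objective equals $c(\pi_F)$ at the indicator of $F$. Draw $u$ uniformly from $(0,1]$ and return $F=\{k:rz_k\ge u\}$.

On context $x$, this rule acts with probability at most $r\max_{k\in x}z_k$. It passes with probability $[1-r\max_{k\in x}z_k]_+\le[1-\sum_{k\in x}z_k]_+$. Hence (1) holds with $\alpha=r$. Theorem 1 gives a polynomial-time learner that plays only trigger rules and has expected loss at most $rT\min_Fv(\pi_F)+O(\sqrt{dT})$.

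### 5.2 Pairwise Matching

A context is a pair out of $d$ records, and the actions are *merge* and *separate*. The policies are the partitions of the records, so $\ln N\le d\ln d$. Maximizing the gain is weighted correlation clustering, which has a $0.7666$-approximation algorithm [22]. Theorem 2 gives $0.7666$-regret $O(\sqrt{dT\ln d})$ in polynomial time. The bound is informative once $T\gg d\ln d$, well before most pairs have been seen.

## 6 Conclusion

We have shown that the $\sqrt T$ rate for stochastic contextual bandits survives the replacement of an exact oracle by any approximation algorithm. The approximation ratio is preserved, and the number of oracle calls matches that of [2]. Our lower bound covers only the gain ratios $\alpha=1/M$, so sharper rates for other fixed ratios are not excluded. It would also be useful to settle the intermediate model of [5], with i.i.d. contexts and adversarial losses.

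---

# Supplemental Materials

In the analysis the algorithm runs forever, which does not affect its first $T$ rounds. All epoch and block boundaries are deterministic.

Let $\Delta(\pi)=v(\pi)-\alpha v(\pi^*)$ for losses and $\Delta(\pi)=\alpha v(\pi^*)-v(\pi)$ for gains. Extend $\Delta$ to distributions over policies by averaging. With $\varepsilon_m=s2^{-m}$, the parameters of every epoch satisfy

$$
\mu n=b,\qquad K\mu\le\varepsilon,\qquad \frac{s\ln N}{\mu n}\le\varepsilon .
\tag{3}
$$

For a set $C$ of context–item pairs, define

$$
V(\pi,C)=\mathbb E_{(x,y)}\sum_{a\in\pi(x)}\frac{y(a)}{p(x,a)}\mathbf 1\{(x,a)\in C\},
$$

where the expectation is over a fresh pair $(x,y)$. Write $V(\pi)$ when $C$ contains all pairs, and $V_m$ when the epoch must be specified. Since $p\ge\mu$, we have $\mu V(\pi)\le v(\pi)$.

For the comparator, put $V^{\rm in}=V(\pi^*,C_{J+1})$ and $V^{\rm out}=V(\pi^*)-V^{\rm in}$. Define

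$$
G_m=\alpha\mu_m\,\mathbb E\Big[\tfrac1{16}V_m^{\rm in}-V_m^{\rm out}\Big],\qquad
W_m=\alpha\mu_m\,\mathbb E\,V_m(\pi^*),\qquad
g_m=\mathbb E\,\Delta(q_m).
$$

Note that $W_m\ge0$ and $G_m\le W_m/16$.

The logging phase contributes $A(\pi)=\frac1n\sum_tZ_t(\pi)$ to each query, where

$$Z_t(\pi)=\sum_{a\in\pi(x_t)\cap h_t(x_t)}\frac{y_t(a)}{p(x_t,a)}.$$

Given the earlier epochs, these variables are i.i.d. for each fixed $\pi$, and

$$
0\le Z_t(\pi)\le \frac s\mu,\qquad \mathbb EZ_t(\pi)=v(\pi)-\mu V(\pi),\qquad \mathbb EZ_t(\pi)^2\le sV(\pi).
\tag{4}
$$

The mean follows from $q_m/p=1-\mu/p$. The second moment follows from Cauchy–Schwarz, $y^2\le y$ and $q_m\le p$.

## A Proof of Theorem 1

We start with three lemmas that apply to both cases.

**Lemma 1.** *If $\lambda>0$ and $\mathbb Ee^{\lambda X_i}\le1$ for $i=1,\dots,L$, then $\mathbb E\max_iX_i\le(\ln L)/\lambda$.*

*Proof.* By Jensen's inequality, $e^{\lambda\mathbb E\max_iX_i}\le\sum_i\mathbb Ee^{\lambda X_i}\le L$. ∎

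**Lemma 2.** *In every epoch and for every context $x$,*

$$\frac1J\sum_{j=1}^J\sum_{a\in\pi_j(x)}\frac{\mathbf 1\{(x,a)\notin C_j\}}{p(x,a)}\le6K .$$

*Proof.* Fix $a$. By (2), at most $5Jp(x,a)+1$ indices $j$ satisfy both $a\in\pi_j(x)$ and $(x,a)\notin C_j$. This number is at most $6Jp(x,a)$, because $Jp\ge J\mu=1$. Divide by $Jp(x,a)$ and sum over $a$. ∎

**Lemma 3.** *Let $\theta,\Gamma>0$. Suppose that every epoch $m$ satisfies*

$$\frac1J\sum_{j=1}^J\mathbb E\,\Delta(\pi_j)\le\theta G_m+\Gamma\varepsilon_m. \tag{5}$$

*If the inequality*

$$g_m+\tfrac38\theta W_m\le3\Gamma\varepsilon_m \tag{6}$$

*holds for $m=1$, then it holds for all $m$.*

*Proof.* Let $Q(x,a)$ be the fraction of indices $j\le J$ with $a\in\pi_j(x)$. Step (c) and $\mu_{m+1}=\mu_m/2$ give

$$p_{m+1}\ge\tfrac14p_m+\tfrac34Q .$$

Thus $p_{m+1}\ge p_m/4$ everywhere. On $C_{J+1}$ we have $Q\ge5p_m$, so $p_{m+1}\ge4p_m$ there. It follows that

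$$V_{m+1}(\pi^*)\le\tfrac14V_m^{\rm in}+4V_m^{\rm out}.$$

Consequently,

$$
\tfrac18W_m-\tfrac12W_{m+1}\ \ge\ \alpha\mu_m\mathbb E\Big[\tfrac18\big(V_m^{\rm in}+V_m^{\rm out}\big)-\tfrac1{16}V_m^{\rm in}-V_m^{\rm out}\Big]\ \ge\ G_m .
$$

By step (c) and (5), $g_{m+1}\le\frac14g_m+\frac34(\theta G_m+\Gamma\varepsilon_m)$. Substituting the bound on $G_m$ and rearranging gives

$$
g_{m+1}+\tfrac38\theta W_{m+1}\le\tfrac14\Big(g_m+\tfrac38\theta W_m\Big)+\tfrac34\Gamma\varepsilon_m .
$$

If (6) holds for $m$, the right side is at most $\frac32\Gamma\varepsilon_m=3\Gamma\varepsilon_{m+1}$. ∎

The next lemma analyzes one epoch of the loss algorithm.

**Lemma 4.** *In epoch $m$ of Algorithm 1, there are numbers $r_1,\dots,r_J\ge0$ such that*

$$\mathbb E\,\Delta(\pi_j)\le G_m+r_j\quad\text{for all }j,\qquad \frac1J\sum_jr_j\le42\,\varepsilon_m .$$

*Proof.* For a round $t$ in block $k$, let

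$$Z'_t(\pi)=\sum_{a\in\pi(x_t)}\frac{y_t(a)}{p(x_t,a)}\mathbf 1\{(x_t,a)\in C_{k+1}\setminus C_k\}\ \in\ [0,s/\mu].$$

Let $B_j(\pi)$ be $1/n$ times the sum of $Z'_t(\pi)$ over blocks $1,\dots,j-1$. The objective of the $j$-th query is

$$c_j=A+\tfrac{17}{16}B_j .$$

The set $C_{k+1}\setminus C_k$ is determined before block $k$ begins. Hence, for fixed $\pi$, the mean of $Z'_t(\pi)$ given the past is $V(\pi,C_{k+1}\setminus C_k)$. Over the first $j-1$ blocks, these conditional means add up to

$$bV(\pi,C_j)=n\mu V(\pi,C_j). \tag{7}$$

*The comparator.* By (4), (7) and $C_j\subseteq C_{J+1}$,

$$
\mathbb E\,c_j(\pi^*)=v(\pi^*)+\mu\,\mathbb E\Big[\tfrac{17}{16}V(\pi^*,C_j)-V(\pi^*)\Big]\le v(\pi^*)+\mu\,\mathbb E\Big[\tfrac1{16}V^{\rm in}-V^{\rm out}\Big].
$$

The guarantee (1) then gives

$$\mathbb E\,c_j(\pi_j)\le\alpha v(\pi^*)+G_m. \tag{8}$$

*The returned policy.* Put $\lambda=\mu/(17s)$. We use $e^{-u}\le1-u+u^2/2$ for $u\ge0$. By (4), given the earlier epochs,

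$$\mathbb Ee^{-\lambda Z_t(\pi)}\le\exp\Big(-\lambda\big(v(\pi)-\tfrac{35}{34}\mu V(\pi)\big)\Big).$$

Multiply over the logging rounds and apply Lemma 1 with parameter $\lambda n$. By (3), the variable

$$E=\max_{\pi\in\mathcal H}\Big[v(\pi)-\tfrac{35}{34}\mu V(\pi)-A(\pi)\Big]$$

has expectation at most $17\varepsilon$.

Since $\lambda Z'_t\le1/17$, we also have $\mathbb E_te^{-\lambda Z'_t}\le\exp(-\frac{33}{34}\lambda\,\mathbb E_tZ'_t)$, where $\mathbb E_t$ conditions on the past. Iterating over the first $j-1$ blocks and using (7) gives, for each fixed $\pi$,

$$\mathbb E\exp\Big(\lambda n\big[\tfrac{33}{34}\mu V(\pi,C_j)-B_j(\pi)\big]\Big)\le1 .$$

By Lemma 1, the variable

$$E_j=\max_{\pi\in\mathcal H}\Big[\tfrac{33}{34}\mu V(\pi,C_j)-B_j(\pi)\Big]$$

also has expectation at most $17\varepsilon$. No union bound over the possible sets $C_j$ is needed.

Now $\frac{17}{16}\cdot\frac{33}{34}=\frac{33}{32}\ge\frac{35}{34}$. Evaluating both maxima at $\pi_j$ therefore gives

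$$
v(\pi_j)\le c_j(\pi_j)+\tfrac{35}{34}\mu V(\pi_j,C_j^{\,c})+E+\tfrac{17}{16}E_j .
$$

Together with (8), this proves the first claim with

$$r_j=\tfrac{35}{34}\mu\,\mathbb E\,V(\pi_j,C_j^{\,c})+\tfrac{33}{16}\cdot17\,\varepsilon .$$

By Lemma 2, $y\le1$ and (3), the average of the $r_j$ is at most $(\frac{35}{34}\cdot6+\frac{561}{16})\varepsilon\le42\varepsilon$. ∎

*Proof of Theorem 1.* Lemma 4 gives (5) with $\theta=1$ and $\Gamma=42$. For the first epoch,

$$g_1+\tfrac38W_1\le s-\alpha v(\pi^*)+\tfrac38\alpha v(\pi^*)\le s=2\varepsilon_1 .$$

So (6) holds for all $m$.

Consider the rounds of epoch $m$ that lie within the horizon. Suppose $k_1$ of them are logging rounds and $k_2$ belong to step (b). The logging phase comes first and both phases have length $n_m$, so $k_2\le k_1\le n_m$. By (6), Lemma 4 and $G_m\le W_m/16$, these rounds contribute at most

$$
k_1\Big(3\Gamma\varepsilon_m-\tfrac38W_m\Big)+\tfrac1{16}k_2W_m+b_m\sum_jr_j\ \le\ 4\Gamma n_m\varepsilon_m
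\tag{9}
$$

to the $\alpha$-regret.

Let $n_0=\lceil K/s\rceil\lceil\ln N\rceil\le4(K/s)\ln N$, so that $n_m=4^mn_0$. Let $\bar m$ be the epoch containing round $T$. If $\bar m=1$, then $T\le8n_0$, and the regret is at most $sT\le s\sqrt{8n_0T}$. Otherwise $T\ge4^{\bar m-1}n_0$, and summing (9) gives

$$
\mathrm{Regret}^\alpha_T\le8\Gamma sn_02^{\bar m}\le16\Gamma s\sqrt{n_0T}\le32\Gamma\sqrt{sKT\ln N}.
$$

Finally, the oracle is called in epoch $m$ only if $n_m\le T$. Including the initial call, the total number of calls is at most

$$1+2\lceil K/s\rceil\sqrt{T/n_0}\le1+3\sqrt{KT/(s\ln N)}. \qquad ∎$$

## B Proof of Theorem 2

*Proof.* Fix an epoch. The objective of the $j$-th query is $c_j=A+34\mu U_j$, where

$$U_j(\pi)=\frac1n\sum_t\sum_{a\in\pi(x_t)}\frac{\mathbf 1\{(x_t,a)\notin C_j\}}{p(x_t,a)} .$$

Put $\lambda=\mu/s$. The exponential bounds below are conditional on the earlier epochs.

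*The returned policies.* Using $e^u\le1+u+u^2$ on $[0,1]$ and (4),

$$\mathbb Ee^{\lambda Z_t(\pi)}\le1+\lambda\big(v(\pi)-\mu V(\pi)\big)+\lambda^2sV(\pi)\le e^{\lambda v(\pi)} .$$

By Lemma 1 and (3), $\mathbb E\max_{\pi\in\mathcal H}[A(\pi)-v(\pi)]\le\varepsilon$. By Lemma 2, $\frac1J\sum_jU_j(\pi_j)\le6K$. Hence

$$
\frac1J\sum_j\mathbb E\,v(\pi_j)\ge\frac1J\sum_j\mathbb E\,c_j(\pi_j)-205\,\varepsilon .
\tag{10}
$$

*The comparator.* Given the earlier epochs, $C_{J+1}$ belongs to a fixed family of at most $N^J$ sets, one for each sequence in $\mathcal H^J$. For a fixed member $C$ of this family, let

$$Z''_t=\sum_{a\in\pi^*(x_t)}\frac{\mathbf 1\{(x_t,a)\notin C\}}{p(x_t,a)} .$$

These variables are i.i.d., satisfy $0\le\lambda Z''_t\le1$, and have mean at least $V(\pi^*,C^c)$. Since $e^{-u}\le1-u/2$ on $[0,1]$,

$$\mathbb Ee^{-\lambda Z''_t}\le\exp\big(-\lambda V(\pi^*,C^c)/2\big).$$

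Applying Lemma 1 to the whole family, and then (3), gives

$$\mathbb E\Big[\tfrac12V^{\rm out}-U_{J+1}(\pi^*)\Big]\le\frac{J\ln N}{\lambda n}\le\frac\varepsilon\mu .$$

Because $U_j\ge U_{J+1}$, this and (4) yield

$$
\mathbb E\,c_j(\pi^*)\ge v(\pi^*)-\mu\,\mathbb E\big[V^{\rm in}-16V^{\rm out}\big]-34\varepsilon .
$$

By (1) and $\alpha\le1$, we obtain $\mathbb E\,c_j(\pi_j)\ge\alpha v(\pi^*)-16G_m-34\varepsilon$. Together with (10), this is (5) with $\theta=16$ and $\Gamma=239$.

For the first epoch, $g_1+6W_1\le7s=14\varepsilon_1$. Lemma 3 therefore gives $g_m\le3\Gamma\varepsilon_m$ for all $m$. Every round is a logging round, so epoch $m$ contributes at most $3\Gamma n_m\varepsilon_m$. The sum over epochs and the count of oracle calls are as in the proof of Theorem 1. ∎

## C Proof of the Propositions

*Proof of Proposition 1.* We use the following standard lower bound [4, 1]. Let $\Pi_0$ consist of all maps from $d$ contexts to $K_0\ge2$ actions, and let $T\ge dK_0$. Then every contextual bandit algorithm has expected regret at least $c_0\sqrt{dK_0T}$ against $\Pi_0$ on some i.i.d. instance with gains in $[0,1]$.

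From a base instance with data $(x,y)$, build a new one. Its context is $(x,u)$, where $u$ is independent and uniform on $[T^2]$. Its actions are the pairs $(i,a)\in[M]\times[K_0]$. For a uniformly random function $\sigma:[T^2]\to[M]$, the gain of $(i,a)$ is $\mathbf 1\{i=\sigma(u)\}\,y(a)$.

For each $\pi\in\Pi_0$, the class contains the $M$ policies $\pi^i(x,u)=(i,\pi(x))$ and the policy $\pi^\sigma(x,u)=(\sigma(u),\pi(x))$. The oracle returns the best policy of the form $\pi^i$. It satisfies (1) with $\alpha=1/M$, because $c(\pi^\sigma)\le\sum_ic(\pi^i)$. Its answer to a given query does not depend on $\sigma$.

A learner for the new problem yields an algorithm for the base problem. That algorithm draws $\sigma$ and the $u_t$ itself, simulates the oracle and the feedback, and plays the second component $a_t$. Choose a base instance on which it has regret at least $c_0\sqrt{dK_0T}$.

Whenever $u_t$ is new, $\sigma(u_t)$ is independent of the action and of $y_t$. The expected number of other rounds is at most 1. So the learner's expected gain is at most $\frac1M\mathbb E\sum_ty_t(a_t)+1$. On the other hand, $\pi^\sigma$ has the same value as $\pi$. The claimed bound thus holds on average over $\sigma$, and hence for some $\sigma$. ∎

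*Proof of Proposition 2.* Put

$$\eta=\frac{1-\alpha}2,\qquad k_0=\Big\lceil\frac{2\ln(RT^2)}{\eta^2}\Big\rceil,\qquad k_1=2k_0+1,\qquad k=\lceil k_1/\eta\rceil .$$

Draw $\sigma\in\{1,2\}^T$ uniformly, and let $y_t(a)=\mathbf 1\{a=\sigma_t\}$. For $0\le\tau\le T$, let $\mathcal H_\tau$ contain the policies that agree with $\sigma$ on $[1,\tau]$ and consist of at most $k$ constant intervals afterwards. Let $\mathcal H=\Pi=\bigcup_\tau\mathcal H_\tau$. Its size is at most $N=(T+1)(2T)^k$. It contains $\sigma$, whose total gain is $T$.

Before the action of round $t$, the *ideal* oracle returns the best policy in $\bigcup_{\tau<t}\mathcal H_\tau$, with ties broken in a fixed way. This answer uses only $\sigma_1,\dots,\sigma_{t-1}$. Against the ideal oracle, the remaining labels stay uniform given the learner's history, so its expected gain is $T/2$. The *real* oracle returns the same policy if that policy satisfies (1), and an exact maximizer otherwise. We bound the probability that the two ever differ.

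Consider a query made in round $t$ of the ideal process. Let $w(u,a)$ be its total weight on context $u$ and action $a$. Fix $\tau\ge t$, and put $d_u=|w(u,1)-w(u,2)|$ and $D=\sum_{u=t}^\tau d_u$.

Define a labeling $f$ of $[t,\tau]$ as follows. On the $k_0$ contexts with the largest $d_u$ (all of them, if there are fewer), take the heavier action. On the other contexts, take the better constant action. Then $f$ has at most $k_1$ constant intervals, and its weight $w(f)$ is at least $D/2$.

The weight of $\sigma$ on $[t,\tau]$ is at most $w(f)+\frac12\sum\xi_ud_u$. Here the sum runs over the other contexts, and the $\xi_u$ are independent uniform signs. On those contexts, $\sum d_u^2\le D^2/k_0$. By Hoeffding's inequality, except with probability $e^{-\eta^2k_0/2}\le1/(RT^2)$, the weight of $\sigma$ is at most

$$w(f)+\eta D/2\le(1+\eta)\,w(f).$$

By a union bound, this holds for all $\tau$ and all queries with probability at least $1-1/T$.

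On that event, take any $\pi\in\mathcal H_\tau$ with $\tau\ge t$. Replace $\sigma$ by $f$ on $[t,\tau]$ to get a policy $\pi'$ with $c(\pi')\ge c(\pi)/(1+\eta)$. It has at most $k+k_1$ constant intervals on $[t,T]$. If it has more than $k$, keep the $k$ heaviest and extend them over the others. The resulting policy lies in $\mathcal H_{t-1}$, and its objective value is at least

$$\frac{k}{k+k_1}\,c(\pi')\ge\frac{1-\eta}{1+\eta}\,c(\pi)\ge\alpha\,c(\pi).$$

Hence the ideal answer satisfies (1).

The two processes therefore coincide with probability at least $1-1/T$. Against the real oracle, the learner's expected gain is at most $T/2+1$ on average over $\sigma$. Fixing a suitable $\sigma$ completes the proof. ∎
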